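# Dual Decomposition in $\tilde O(\epsilon^{-2/3})$ Rounds of Marginal Inference, with a Matching Deterministic Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex relaxation of Multiple Sequence Alignment (MSA) couples several polytopes, each with exponentially many atoms. Zhang, Yen, Ravikumar and Dhillon solve it by entropy-regularized dual decomposition, using $O(1/\epsilon)$ rounds of the forward-backward algorithm. We determine, up to logarithmic factors, how many rounds of marginal inference a deterministic decomposition method needs. Suppose that block $b$ has diameter at most $D_b$ and at most $e^{H_b}$ atoms, where $H_b\ge1$, and that some dual optimum has Euclidean norm at most $R$. Let $\kappa=R\sum_bD_bH_b/\epsilon\ge2$. We give a quasi-Newton method that sees the blocks only through exact Gibbs marginals and reaches accuracy $\epsilon$ in $O(\kappa^{2/3}\log^5\kappa)$ rounds, in any dimension. Conversely, in high dimension every deterministic black-box method needs $\Omega(\kappa^{2/3})$ rounds whenever $4\log\kappa\le H_b\le\kappa^{2/3}$ for all $b$. For $N$ sequences and a consensus of length at most $L$ over a fixed alphabet, the upper bound is $\tilde O((N^{2/3}L+N^{1/3}L^{4/3})(R/\epsilon)^{2/3})$. All bounds count rounds of inference, not arithmetic operations.

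## 1 Introduction

*Multiple Sequence Alignment (MSA)* with the star objective asks for a consensus sequence of least total alignment cost to $N$ given sequences. The problem is NP-hard. Yen et al. [16] relaxed it to a linear program over the intersection of two polytopes, one generated by alignments and the other by consensus sequences. Each polytope has exponentially many atoms, but each can be handled separately by dynamic programming. The relaxation is therefore solved by dual decomposition: a coordinator announces prices, the dynamic programs respond, and the prices are revised.

The solver of [16] asks each dynamic program for its best atom. Its iteration bound involves pyramidal widths and a Hoffman constant. Zhang et al. [17] sought a bound in the natural parameters of the problem. They ask each dynamic program for the marginals of a Gibbs distribution over its atoms, and they apply Nesterov's smoothing technique [14], as had been done for MAP inference [6]. For a fixed alphabet they state a bound of $O(NLR/\epsilon)$ rounds, where $L$ is the length and $R$ is the norm of a dual optimum. This leaves open how much the passage from best atoms to marginals is really worth.

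Faster rates are known with stronger oracles. Ball acceleration [2, 3] gives the exponent $2/3$ when one can solve linear systems in the Hessian. Karmarkar, O'Carroll and Sidford [7, 8] solve matrix games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, matching a lower bound of Kornowski and Shamir [10]. Here such a product would have one coordinate per atom. Moreover, these bounds match only up to powers of the logarithm of the number of atoms, and in MSA that logarithm is the problem size.

Less is known with gradients alone, which is what marginals provide. Liu et al. [12] obtain a cube-root dependence on the condition number for quadratics of bounded trace. Their bound for non-quadratic functions, applied to the smoothed dual, has order $\epsilon^{-20/21}$. The quasi-Newton method of [5] improves on acceleration once the number of rounds exceeds the dimension.

In this paper we settle the question for deterministic methods, up to logarithms. Let block $b$ have diameter at most $D_b$ and at most $e^{H_b}$ atoms, with $H_b\ge1$. Put $\kappa=R\sum_bD_bH_b/\epsilon$ and assume $\kappa\ge2$.

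- **Upper bound (Theorem 3).** $O(\kappa^{2/3}\log^5\kappa)$ rounds of exact marginal inference give an $\epsilon$-optimal dual point, and a primal point with cost error at most $\epsilon$ and infeasibility at most $\epsilon/R$. The implied constant is absolute.
- **Lower bound (Theorem 4).** In high dimension, every deterministic method needs $\Omega(\kappa^{2/3})$ rounds, even to estimate the optimal value. This holds for any number of blocks, any diameters, and any $H_b$ between $4\log\kappa$ and $\kappa^{2/3}$.

For one block with equality constraints, the comparison is as follows.

| Oracle | Method | Rounds |
|---|---|---|
| best atom | subgradient method, optimal by [13] | $\Theta((DR/\epsilon)^2)$ |
| marginals | smoothing and acceleration [14, 17] | $O(DR\sqrt H/\epsilon)$ |
| marginals | this paper, optimal in the range above | $\tilde\Theta((DRH/\epsilon)^{2/3})$ |

The lower bound in the first row needs only $O((DR/\epsilon)^2)$ atoms. So when $H$ is logarithmic, marginals reduce the number of rounds to its cube root, up to logarithms.

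The upper bound rests on one inequality. A square root of the Hessian of a log-partition function moves, in squared Frobenius norm, by at most a multiple of the Bregman divergence. We design an accelerated method that keeps these divergences small on all time scales. Its Hessians can then be followed with polylogarithmically many rank-one corrections per step on average, and gradient differences supply the corrections.

Two ideas come from [7, 8]. An unproductive query is charged to the improvement of a matrix model that is kept between subproblems, and proximal steps are anchored at several earlier points to control movement. The new parts are a way to carry this out in the space of prices with gradients only, and the sharp dependence on the entropies $H_b$ in both bounds.

We work in exact real arithmetic and count only rounds. The coordinator does more work per round than in [17], and we claim no gain in running time. The lower bound concerns the black-box model, and its instances are not alignment instances.

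## 2 Multiple Sequence Alignment

We recall the formulation of [16, 17]. There are $N$ sequences over an alphabet $\Sigma$ with $|\Sigma|\ge2$. Each has length at most $L$, including a start symbol and an end symbol. Let $\mathcal Z_L$ be the set of all such sequences. These are the candidates for the consensus.

Each input sequence has an acyclic graph with vertices $(t,l,\alpha)$. Here $t$ is a position in the input, $l$ is a position in the consensus, and $\alpha$ is the consensus symbol at $l$. An insertion edge advances $t$. A deletion edge advances $l$ and chooses the next symbol. A matching edge advances both and chooses the next symbol. Edge $e$ has cost $c[e]$. A path from start to end describes a consensus together with an alignment to it.

Let $\mathcal A$ be the set of indicator vectors of $N$-tuples of such paths, one path in each graph. For $z\in\mathcal Z_L$, let $P(z)$ be the set of edges, in all $N$ graphs, whose symbols agree with $z$. Let $\mathcal P$ be the set of 0/1 vectors supported inside some $P(z)$. Star alignment is the minimization of $\langle c,W\rangle$ over $\mathcal A\cap\mathcal P$.

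## 3 Convex Relaxation

The relaxation of [16] is
$$\min\{\langle c,W\rangle:\ W\in Conv(\mathcal A)\cap Conv(\mathcal P)\}.\tag{1}$$

We treat it as a case of the following problem. There are $m$ *blocks*. Block $b$ is a finite set $\Omega_b$ of atoms, and atom $a$ has a cost $c_b(a)$ and a vector $v_b(a)\in\mathbb R^d$. Different atoms may have the same vector. For a tuple $p=(p_b)$ of distributions on the blocks, put
$$c(p)=\sum_b\mathbb E_{p_b}c_b,\qquad v(p)=\sum_b\mathbb E_{p_b}v_b .$$
Each coordinate of $v(p)$ is required either to be zero or to be nonpositive. Writing $\mathcal K$ for the cone defined by these requirements, the problem is
$$\mathrm{OPT}=\min\{c(p):\ v(p)\in\mathcal K\}.\tag{2}$$
We assume that (2) is feasible. We are given positive numbers $D_b\ge\operatorname{diam}v_b(\Omega_b)$ and $H_b\ge\max\{1,\log|\Omega_b|\}$, and we put $\Gamma=\sum_bD_bH_b$. Unmarked vector norms are Euclidean.

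To write (1) in this form, take one block for each input sequence. Its atoms are the paths, with their costs and indicator vectors. Add a consensus block with atoms $z\in\mathcal Z_L$, cost $0$ and vector $-\mathbf 1_{P(z)}$, and require $v(p)\le0$. This is equivalent to (1). Indeed, $\mathcal P$ is closed under zeroing coordinates, so $Conv(\mathcal P)$ consists of the nonnegative vectors dominated by a mixture of the $\mathbf 1_{P(z)}$.

## 4 Entropy Regularization and Quasi-Newton Dual Decomposition

### 4.1 Dual Decomposition

Let $\mathcal Y$ be the polar cone of $\mathcal K$, so that prices of inequalities are nonnegative. By linear programming duality,
$$\mathrm{OPT}=\max_{y\in\mathcal Y}G(y),\qquad G(y)=\sum_b\min_{a\in\Omega_b}\big(c_b(a)+\langle y,v_b(a)\rangle\big).$$
We are given $R>0$ such that some maximizer $y^*$ has $\|y^*\|\le R$.

In one *round*, the algorithm chooses $y\in\mathbb R^d$ and temperatures $\mu_b>0$. Block $b$ forms the Gibbs distribution
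$$p_{b,y}(a)\propto\exp\big(-(c_b(a)+\langle y,v_b(a)\rangle)/\mu_b\big)$$
and returns its normalizer and the means of $v_b$ and $c_b$. The algorithm has no other access to the blocks.

For MSA, a round is one forward-backward pass per block. This includes the consensus block, because $\langle y,\mathbf 1_{P(z)}\rangle$ is a sum of terms that each depend on at most two adjacent symbols of $z$.

### 4.2 Entropy Regularization and Hessian Tracking

The negative of the entropy-regularized dual is
$$f(y)=\sum_b\mu_b\log\sum_{a\in\Omega_b}\exp\big(-(c_b(a)+\langle y,v_b(a)\rangle)/\mu_b\big).\tag{3}$$
One round gives $\nabla f(y)=-v(p_y)$, where $p_y=(p_{b,y})_b$. Write
$$V(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle .$$

**Definition.** Let $\tau,M>0$. A convex $C^2$ function $f$ on $\mathbb R^d$ is *$(\tau,M)$-stable* if there are matrices $B(x)$ of a common size such that, for all $x,x'$,
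$$\nabla^2f(x)=B(x)^\top B(x),\qquad\|B(x)\|_F^2\le\tau,\qquad\|B(x)-B(x')\|_F^2\le M^2V(x,x').$$

The matrices $B(x)$ appear only in the analysis. The condition is a global relative of strong self-concordance [11]. Theorem 1 shows that (3) is stable.

The main routine, called an *epoch*, applies to any stable $f$ and any closed convex set $X$. For $\sigma>0$ let
$$\Phi(x)=\Phi_\sigma(x)=f(x)+\tfrac\sigma2\|x\|^2 .$$
The *gap* of $x\in X$ is $\Phi(x)-\min_X\Phi$. An epoch receives a point of gap at most $\Delta$ and returns a point of gap at most $\Delta/2$. Its parameters are
$$Q=2+\frac{\tau+M^2\Delta}{\sigma},\qquad n=\lceil Q^{1/3}\rceil,\qquad\theta=\frac1n,\qquad\lambda=\sigma n^2,\qquad\nu_j=2^j\lambda .$$
Let $K$ be the least power of two with $K\ge4n(3+\log K)$. Let $J\ge0$ be the least integer with $\nu_J\ge\tau$. Put
$$\Lambda=3\nu_J,\qquad\rho=\min\Big\{\frac{\lambda}{6M},\frac{\sqrt{\sigma\Delta}}K\Big\},\qquad h=\frac1{3600}.$$
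Then $n\ge2$, $K=O(n\log Q)$ and $\nu_J/\lambda\le Q$.

For a center $y$ and $\lambda\le\nu\le\nu_J$, let $F_\nu(x)=\Phi(x)+\frac\nu2\|x-y\|^2$. Its Hessian lies between $\nu I$ and $\Lambda I$. A *residual* of $F$ at $x\in X$ is a vector in $\nabla F(x)+N_X(x)$, where $N_X$ is the normal cone. A residual $r$ satisfies
$$\langle r,u-x\rangle\le\langle\nabla F(x),u-x\rangle\quad\text{for all }u\in X.\tag{4}$$

**Inner solver.** Algorithm 1 reduces a residual using a positive definite preconditioner $P$, with $\|s\|_P^2=s^\top Ps$. Its two *updates*, raise and lower, are the two halves of the BFGS formula, the second one damped.

**Algorithm 1** Solve$(F,x,r,P)$
```
while ‖r‖ > ρ:
    s := argmin { ⟨∇F(x),s⟩ + sᵀPs/(2h) : x+s ∈ X }
    if s = 0: return (x, 0, P)
    if ⟨∇F(x+s),s⟩ > 0:                                     (overshoot)
        s := t·s, where t = −⟨∇F(x),s⟩/(Λ‖s‖²)
    w := ∇F(x+s) − ∇F(x)
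    if wᵀP⁻¹w ≥ 144 sᵀw:     P := P + wwᵀ/(sᵀw)             (raise)
    else if sᵀPs ≥ 144 sᵀw:  P⁻¹ := P⁻¹ + 144 ssᵀ/(sᵀPs)    (lower)
    else:                    x := x+s;  r := w − Ps/h       (move)
return (x, r, P)
```

**Proximal step.** Algorithm 2 approximately minimizes $F_\lambda$ by decreasing $\nu$ from $\nu_J$ to $\lambda$. Each *level* $j$ has its own preconditioner $P_j$, which is kept throughout the epoch. Below, $\Pi_X$ is the Euclidean projection, and $\nu'=\nu_j$ if $x=y$.

**Algorithm 2** Prox$(y)$
```
ν := ν_J;  x := y
repeat
    x' := Π_X(x − ∇F_ν(x)/Λ)
    r := ∇F_ν(x') − ∇F_ν(x) − Λ(x'−x);  x := x'
until ‖r‖ ≤ ρ
for j = J−1, ..., 0:
    while ν > ν_j:
        ν' := max{ ν_j, ν − ν_j/(6M‖x−y‖) }
        r := r − (ν−ν')(x−y);  ν := ν'
        (x, r, P_j) := Solve(F_ν, x, r, P_j)
return x
```

**Acceleration with delays.** Algorithm 3 is an accelerated proximal point method [4]. The previous iterate is replaced by an average of earlier iterates, with weights $\pi_\ell\propto\ell^{-2}$ for $1\le\ell\le K$, normalized to sum to one.

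**Algorithm 3** Epoch$(x_0,\sigma,\Delta)$
```
z_0 := x_0;  x_k := x_0 for k < 0;  P_j := ν_j·I for 0 ≤ j < J
for k = 1, ..., K:
    y_k := (1−θ) Σ_ℓ π_ℓ x_{k−ℓ} + θ z_{k−1}
    x_k := Prox(y_k)
    z_k := z_{k−1} + (x_k − y_k)/θ
return (x_1 + ... + x_K)/K
```

Each $P_j$ is a multiple of the identity plus one rank-one term per update. Computing $s$ is a linear solve if $X=\mathbb R^d$, and a convex quadratic program if $X=\mathcal Y$. It uses no rounds.

## 5 Convergence Analysis

We first show that the smoothed dual is stable. We then analyze the three algorithms in turn, and bound the number of updates by approximating the Hessians with a sequence that changes by small total rank. Last, we choose the temperatures.

**Theorem 1 (Smoothing and Stability).** *The function (3) satisfies $-G\le f\le-G+\sum_b\mu_bH_b$. It is $(\tau,M)$-stable whenever $\tau\ge\sum_bD_b^2/\mu_b$ and $M\ge\max_bD_b/\mu_b$.*

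*Proof.* A sum of $|\Omega_b|$ positive terms lies between its largest term and $|\Omega_b|$ times that term. This gives the first claim.

Fix a block and write $p=p_{b,x}$ and $p'=p_{b,x'}$. The $b$-th summand of (3) has Hessian $\mathrm{Cov}_p(v_b)/\mu_b$ and Bregman divergence $V_b(x,x')=\mu_b\mathrm{KL}(p'\|p)$. Let $B_b(x)$ have one row for each ordered pair of atoms, namely
$$\sqrt{\frac{p(a)p(a')}{2\mu_b}}\,\big(v_b(a)-v_b(a')\big)^\top .$$
Then $B_b(x)^\top B_b(x)=\mathrm{Cov}_p(v_b)/\mu_b$ and $\|B_b(x)\|_F^2\le D_b^2/\mu_b$. Apply the inequality $\sum(\sqrt q-\sqrt{q'})^2\le\mathrm{KL}(q'\|q)$ to $q=p\otimes p$ and $q'=p'\otimes p'$. It gives
$$\|B_b(x)-B_b(x')\|_F^2\le\frac{D_b^2}{2\mu_b}\cdot2\,\mathrm{KL}(p'\|p)=\frac{D_b^2}{\mu_b^2}V_b(x,x').$$
Stack the matrices $B_b(x)$ to obtain $B(x)$. $\square$

### 5.1 The Inner Solver

The *level set* of a call Solve$(F,x,r,P)$ is $\{u\in X:F(u)\le F(x)\}$. A matrix $A\succ0$ is a *reference* for the call if $A/5\preceq\nabla^2F\preceq5A$ on the level set.

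We use a log-determinant potential in the manner of Byrd and Nocedal [1], choosing the S-divergence [15]:
$$\Psi(P,A)=\log\det\frac{P+A}2-\frac12\log\det P-\frac12\log\det A .$$
It is nonnegative by concavity of $\log\det$. It satisfies $\Psi(P,A)=\Psi(P^{-1},A^{-1})$, since $P^{-1}+A^{-1}=P^{-1}(P+A)A^{-1}$. The matrix determinant lemma and $(P+A)^{-1}\preceq A^{-1}$ give
$$\Psi(P+qq^\top,A)-\Psi(P,A)\le\log(1+q^\top A^{-1}q)-\tfrac12\log(1+q^\top P^{-1}q).\tag{5}$$
If $\chi^{-1}A\preceq A'\preceq\chi A$, then for every $P\succ0$,
$$|\Psi(P,A')-\Psi(P,A)|\le\tfrac32\operatorname{rank}(A'-A)\log\chi.\tag{6}$$
To see this, note that $A^{-1}A'$ and $(P+A)^{-1}(P+A')$ have all eigenvalues in $[\chi^{-1},\chi]$, and each has at most $\operatorname{rank}(A'-A)$ eigenvalues different from one.

**Lemma 1 (Progress or Update).** *Consider a call of Solve at level $j$ that starts with a residual $r_0$ and has a reference $A$.*

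*(a) The iterates stay in the level set, and $r$ is always a residual.*

*(b) Every update decreases $\Psi(P,A)$ by at least $\log2$.*

*(c) The call terminates. If it makes $u$ updates, and $P_j$ has received at most $U$ updates by its end, then it uses*
$$O\Big(1+u+\log\frac{(1+U)\Lambda}{\lambda}+\log\Big(1+\frac{\|r_0\|}\rho\Big)\Big)$$
*gradients.*

*Proof.* Consider one iteration, and let $g=\nabla F(x)$. Before any shortening, optimality of $s$ and (4) give
$$-g-Ps/h\in N_X(x+s),\qquad\|s\|_P^2/h\le-\langle g,s\rangle\le\|r\|_{P^{-1}}\|s\|_P.\tag{7}$$
If $s=0$, then $0$ is a residual. Assume $s\ne0$. If there is no overshoot, convexity shows that $F$ is nonincreasing from $x$ to $x+s$, so this segment lies in the level set.

If there is an overshoot, the derivative of $F$ along $s$ vanishes at $x+t^*s$ for some $t^*\in(0,1)$. The segment up to that point lies in the level set, and its mean Hessian $\bar A$ satisfies $t^*s^\top\bar As=-\langle g,s\rangle$. Since $\bar A\preceq\Lambda I$, we have $t\le t^*$. So the shortened segment also lies in the level set. Moreover, by (7),
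$$5s^\top As\ge s^\top\bar As\ge\|s\|_P^2/h,\tag{8}$$
and this inequality is unaffected by rescaling $s$.

In both cases, the final $s$ satisfies $w=A's$ for a mean Hessian $A'$ with $A/5\preceq A'\preceq5A$. Hence
$$w^\top A^{-1}w\le5s^\top w,\qquad s^\top As\le5s^\top w.\tag{9}$$
After an overshoot, (8) and (9) give $s^\top w\ge144\|s\|_P^2$. By Cauchy–Schwarz, $w^\top P^{-1}w\ge(s^\top w)^2/\|s\|_P^2\ge144s^\top w$, so the iteration is a raise. A move therefore uses the unshortened $s$ and does not increase $F$. By (7), $w-Ps/h$ is a residual at $x+s$. This proves (a).

For a raise, apply (5) with $q=w/\sqrt{s^\top w}$. For a lower, apply (5) to $(P^{-1},A^{-1})$ with $q=12s/\|s\|_P$. By (9) and the test that triggered the update, the change in either case is at most $\log6-\frac12\log145<-\log2$. This proves (b), and shows that there are finitely many updates.

In a move both tests fail, so the new residual $r^+$ satisfies
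$$\|r^+\|_{P^{-1}}^2=w^\top P^{-1}w-\frac{2s^\top w}h+\frac{\|s\|_P^2}{h^2}\le\frac{\|s\|_P^2}{h^2}-\frac{s^\top w}h\le\Big(1-\frac h{144}\Big)\|r\|_{P^{-1}}^2,$$
where the last step uses (7). A raise does not increase $\|r\|_{P^{-1}}^2$, and a lower multiplies it by at most $145$.

Finally, a raise adds to $P$ a matrix of norm $\|w\|^2/s^\top w\le\Lambda$. A lower adds to $P^{-1}$ a matrix of norm at most $\|s\|^2/s^\top w\le1/\lambda$. Thus throughout the call
$$\frac{\lambda}{1+U}I\preceq P\preceq(1+U)\Lambda I .$$
After $i$ moves we therefore have $\|r\|^2\le(1-h/144)^i\,145^u(1+U)^2(\Lambda/\lambda)\|r_0\|^2$. Each iteration uses $O(1)$ gradients, which proves (c). $\square$

### 5.2 The Proximal Step

Put $\gamma_j=\sqrt{\nu_j}/3$.

**Lemma 2 (Path Following).**

*(a) Suppose a call of Solve at level $j$ starts at $x$. Every $u$ in its level set has $\|B(u)-B(x)\|_F\le\gamma_j$. If $\|\hat B-B(x)\|_{op}\le2\gamma_j$, then $A=\hat B^\top\hat B+\nu_jI$ is a reference for the call, and $\lambda I\preceq A\preceq5\nu_JI$.*

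*(b) Prox$(y)$ returns a point $x^+\in X$ at which $F_\lambda$ has a residual of norm at most $\rho$. Let $\delta=\|x^+-y\|$ and $\bar\delta=\delta+2\rho/\lambda$. The initial loop takes $O(\log(2+\Lambda\bar\delta/\rho))$ steps. Each level makes at most $3+6M\delta$ calls, and each call starts with a residual of norm at most $\rho+\nu_J\bar\delta$.*

*Proof.* Let $x(\nu)$ minimize $F_\nu$ over $X$. The initial loop is projected gradient descent with Hessians between $\Lambda I/3$ and $\Lambda I$. Each step contracts the distance to $x(\nu_J)$ by the factor $2/3$. Its vector $r$ is a residual at $x'$, and
$$\|r\|\le\Lambda\|x'-x\|\le2\Lambda\|x-x(\nu_J)\|.\tag{10}$$
So the loop terminates.

We prove (a) by induction over the calls. Before $\nu$ is decreased, $\|r\|\le\rho\le\nu_j/(6M)$. Afterwards $r$ is a residual of the new $F_\nu$, and the step rule gives $\|r\|\le\nu_j/(3M)$. For $u$ in the level set, (4) gives
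$$0\ge F_\nu(u)-F_\nu(x)\ge\langle r,u-x\rangle+V(u,x)+\tfrac{\nu_j}2\|u-x\|^2\ge V(u,x)-\frac{\|r\|^2}{2\nu_j}.$$
By stability, $\|B(u)-B(x)\|_F^2\le\nu_j/18\le\gamma_j^2$.

It follows that $\|B(u)-\hat B\|_{op}\le\sqrt{\nu_j}$. We have $\nabla^2F_\nu(u)=B(u)^\top B(u)+(\nu+\sigma)I$ with $\nu_j\le\nu+\sigma\le3\nu_j$. Therefore
$$\nabla^2F_\nu(u)\preceq2\hat B^\top\hat B+5\nu_jI\preceq5A,\qquad A\preceq2B(u)^\top B(u)+3\nu_jI\preceq3\nabla^2F_\nu(u).$$
Also $\|\hat B\|_{op}\le\sqrt\tau+2\gamma_j\le2\sqrt{\nu_J}$, so $A\preceq5\nu_JI$. The choice $\hat B=B(x)$ shows that a reference exists. By Lemma 1, the call ends with $\|r\|\le\rho$, and the induction continues.

For (b), note that $\|x(\nu)-y\|$ is nonincreasing in $\nu$. This follows by adding the inequalities that express optimality for two values of $\nu$. A point with a residual of norm at most $\rho$ is within $\rho/\lambda$ of $x(\nu)$, by strong convexity. Hence, whenever the step rule is applied,
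$$\|x-y\|\le\|x(\lambda)-y\|+\rho/\lambda .$$
The right side is a fixed finite number, so Prox terminates. Since $\|x^+-x(\lambda)\|\le\rho/\lambda$, this number is at most $\bar\delta$.

Level $j$ decreases $\nu$ by $\nu_j$ in total. It therefore makes at most $1+6M\bar\delta\le3+6M\delta$ calls. The bound on starting residuals follows from the update of $r$, and the bound on the initial loop follows from (10). $\square$

### 5.3 The Outer Loop

Put $\delta_k=\|x_k-y_k\|$ and $\Delta'=(3+\log K)\Delta$.

**Lemma 3 (Movement on All Time Scales).** *If $x_0$ has gap at most $\Delta$, then the output of Algorithm 3 has gap at most $\Delta/2$, and*
$$\sum_{k=1}^K\delta_k^2\le\frac{4\Delta'}\lambda,\qquad\sum_{1\le k<k'\le K}\frac{V(x_k,x_{k'})}{(k'-k)^2}\le8\Delta'.$$

*Proof.* Let $x^\circ$ minimize $\Phi$ over $X$. Let $\xi_k$ be the gap of $x_k$, and let $\zeta_k=\|z_k-x^\circ\|$. By Lemma 2 there is $r_k$ with $\|r_k\|\le\rho$ such that $g_k=r_k-\lambda\theta(z_k-z_{k-1})$ is a residual of $\Phi$ at $x_k$. For $u\in X$,
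$$\Phi(u)\ge\Phi(x_k)+\langle g_k,u-x_k\rangle+V(u,x_k).$$
Average this over $u=x_{k-\ell}$ with weights $(1-\theta)\pi_\ell$ and $u=x^\circ$ with weight $\theta$. Since $x_k=(1-\theta)\sum_\ell\pi_\ell x_{k-\ell}+\theta z_k$, we obtain
$$(1-\theta)\sum_\ell\pi_\ell\xi_{k-\ell}\ge\xi_k+\theta\langle g_k,x^\circ-z_k\rangle+(1-\theta)\sum_\ell\pi_\ell V(x_{k-\ell},x_k).$$
Using $\lambda\theta^2=\sigma$,
$$\theta\langle g_k,x^\circ-z_k\rangle\ge\tfrac\sigma2(\zeta_k^2-\zeta_{k-1}^2)+\tfrac\lambda2\delta_k^2-\rho\zeta_k .$$

Now sum over $k=1,\dots,t$, where $t\le K$. For each $\ell$, at most $\ell$ of the indices $k-\ell$ are nonpositive, and $\sum_\ell\ell\pi_\ell\le1+\log K$. Hence
$$\sum_{k=1}^t\sum_\ell\pi_\ell\xi_{k-\ell}\le\sum_{k=1}^t\xi_k+(1+\log K)\Delta .$$
Strong convexity gives $\sigma\zeta_0^2/2\le\Delta$. With $\zeta=\max_{1\le k\le K}\zeta_k$, we also have $K\rho\zeta\le\sqrt{\sigma\Delta}\,\zeta\le\Delta+\sigma\zeta^2/4$. Altogether,
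$$\theta\sum_{k=1}^t\xi_k+\frac\lambda2\sum_{k=1}^t\delta_k^2+(1-\theta)\sum_{k=1}^t\sum_\ell\pi_\ell V(x_{k-\ell},x_k)+\frac\sigma2\zeta_t^2\le\Delta'+\frac\sigma4\zeta^2 .$$
All terms on the left are nonnegative. Choosing $t$ with $\zeta_t=\zeta$ gives $\sigma\zeta^2/4\le\Delta'$, so the right side is at most $2\Delta'$.

Take $t=K$. The two stated sums are bounded as claimed, because $(1-\theta)\pi_\ell\ge1/(4\ell^2)$. By convexity, the output has gap at most $2n\Delta'/K\le\Delta/2$. $\square$

### 5.4 Counting the Updates

The *rank variation* of a sequence of matrices $\hat B_1,\hat B_2,\dots$ is $\sum_i\operatorname{rank}(\hat B_i-\hat B_{i-1})$, with $\hat B_0=0$. The sequence *$\gamma$-tracks* $B_1,B_2,\dots$ if $\|B_i-\hat B_i\|_{op}\le\gamma$ for all $i$. Part (b) below is in the spirit of lazy updates in interior-point methods [9].

**Lemma 4 (Low-Rank Tracking).**

*(a) Let $K$ be a power of two, and let $\|B_k\|_F^2\le\tau$ for all $k$. Then $B_1,\dots,B_K$ can be $\gamma$-tracked with rank variation at most*
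$$\frac{2(1+\log_2K)^2}{\gamma^2}\Big(\tau+2\sum_{k<k'}\frac{\|B_k-B_{k'}\|_F^2}{(k'-k)^2}\Big).$$

*(b) If $C_0=0$ and $\sum_{i=1}^t\|C_i-C_{i-1}\|_F\le S$, then $C_1,\dots,C_t$ can be $\gamma$-tracked with rank variation at most $S^2/\gamma^2$.*

*Proof.* (a) For a dyadic interval $I\subseteq[K]$, let $\bar B_I$ be the average of the $B_k$ over $I$. Let $Z_I$ be $\bar B_I$ minus the average over the parent of $I$, and let $Z_{[K]}=\bar B_{[K]}$. Then $B_k=\sum_{I\ni k}Z_I$, a sum of $\beta=1+\log_2K$ terms.

Obtain $\hat Z_I$ from $Z_I$ by keeping the singular values above $\gamma/\beta$. Its rank is at most $\beta^2\|Z_I\|_F^2/\gamma^2$. The matrices $\hat B_k=\sum_{I\ni k}\hat Z_I$ then $\gamma$-track the $B_k$. Each $\hat Z_I$ enters the sum once and leaves at most once. So the rank variation is at most $2\beta^2\gamma^{-2}\sum_I\|Z_I\|_F^2$.

The root contributes at most $\tau$ to the last sum. If $I$ has sibling $I'$, then $Z_I=(\bar B_I-\bar B_{I'})/2$, and by convexity
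$$\|Z_I\|_F^2\le\frac1{4|I|^2}\sum_{k\in I,\,k'\in I'}\|B_k-B_{k'}\|_F^2\le\sum_{k\in I,\,k'\in I'}\frac{\|B_k-B_{k'}\|_F^2}{(k-k')^2}.$$
Each unordered pair $\{k,k'\}$ occurs for exactly two intervals $I$.

(b) Start with $\hat C_0=0$. Obtain $\hat C_i$ by adding to $\hat C_{i-1}$ the part of $C_i-\hat C_{i-1}$ with singular values above $\gamma$. Let $q_i$ be the rank of this part. Put $Z_i=C_i-\hat C_i$, $s_i=\|C_i-C_{i-1}\|_F$ and $S_i=s_1+\dots+s_i$. Then $\|Z_i\|_{op}\le\gamma$ and
$$\|Z_i\|_F^2+\gamma^2q_i\le(\|Z_{i-1}\|_F+s_i)^2 .$$
By induction, $\|Z_i\|_F\le S_i$. The right side is therefore at most $\|Z_{i-1}\|_F^2+S_i^2-S_{i-1}^2$. Summing over $i$ gives $\gamma^2\sum_iq_i\le S^2$. $\square$

**Theorem 2 (Cost of an Epoch).** *Let $f$ be $(\tau,M)$-stable, and let $x_0\in X$ have gap at most $\Delta$. Algorithm 3 returns a point of $X$ of gap at most $\Delta/2$ using $O(Q^{1/3}\log^4Q)$ gradients of $f$, where $Q=2+(\tau+M^2\Delta)/\sigma$.*

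*Proof.* The gap bound is Lemma 3. Put $\omega_k=3+6M\delta_k$. Since $Q\le n^3$, Lemma 3 gives
$$\frac{\tau+M^2\Delta'}\lambda=O(n\log Q),\qquad\sum_k\omega_k^2=O(n\log Q).\tag{11}$$

Fix a level $j$. We choose a reference for every call at this level, after the epoch has run. This is allowed because Lemma 1 holds for every reference.

Apply Lemma 4(a) to $B_k=B(x_k)$ with $\gamma=\gamma_j$. By stability, Lemma 3 and (11), we obtain a tracking sequence $\hat B_k$ of rank variation $O(2^{-j}n\log^3Q)$.

Next fix $k$. Let $x^{(1)},\dots,x^{(t)}$ be the starting points of the level-$j$ calls in Prox$(y_k)$, so that $t\le\omega_k$. Put $C_i=B(x^{(i)})-B(x_k)$. By Lemmas 1(a) and 2(a), a call at level $j'$ changes $B$ by at most $\gamma_{j'}$ in Frobenius norm. The calls at levels $j,j-1,\dots,0$ lead from $x^{(1)}$ to $x_k$. Hence
$$\|C_1\|_F\le\omega_k\sum_{j'\le j}\gamma_{j'}\le4\omega_k\gamma_j,\qquad\|C_{i+1}-C_i\|_F\le\gamma_j .$$
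Lemma 4(b) gives matrices $\hat C_i$ that $\gamma_j$-track the $C_i$ with rank variation at most $25\omega_k^2$. In particular, $\hat C_t$ has rank at most $25\omega_k^2$.

Assign the matrix $\hat B=\hat B_k+\hat C_i$ to the $i$-th call. It is within $2\gamma_j$ of $B(x^{(i)})$ in operator norm. By Lemma 2(a), $A=\hat B^\top\hat B+\nu_jI$ is a reference for that call. Over all level-$j$ calls of the epoch, taken in order, the assigned matrices have rank variation
$$\mathcal R_j\le O(2^{-j}n\log^3Q)+50\sum_k\omega_k^2=O(2^{-j}n\log^3Q+n\log Q).$$

Now follow $\Psi(P_j,A)$ through the epoch. It starts at zero, with $\hat B=0$ and $P_j=A=\nu_jI$. A change of rank $q$ in $\hat B$ changes $A$ by rank at most $2q$. By (6) and Lemma 2(a), this increases $\Psi$ by at most $3q\log(5Q)$. Every update decreases $\Psi$ by at least $\log2$, and $\Psi\ge0$. So level $j$ makes $O(\mathcal R_j\log Q)$ updates. Summing over the $J=O(\log Q)$ levels gives $U=O(n\log^4Q)$ updates in all.

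There are at most $J\sum_k\omega_k=O(n\log^2Q)$ calls of Solve. The bound $\delta_k^2\le4\Delta'/\lambda$ and the definition of $\rho$ give $\Lambda\delta_k/\rho\le Q^{O(1)}$. Thus every logarithm in Lemmas 1(c) and 2(b) is $O(\log Q)$. The calls of Solve use $O(U+n\log^3Q)$ gradients, and the initial loops use $O(K\log Q)$. $\square$

### 5.5 Iteration Complexity

**Theorem 3 (Iteration Complexity).** *Suppose that (2) is feasible and has a dual optimum of norm at most $R$. Let $\kappa=R\Gamma/\epsilon\ge2$. There is a deterministic algorithm that uses $O(\kappa^{2/3}\log^5\kappa)$ rounds and returns $y\in\mathcal Y$ and temperatures whose Gibbs distributions $p=p_y$ satisfy*
$$G(y)\ge\mathrm{OPT}-\epsilon,\qquad|c(p)-\mathrm{OPT}|\le\epsilon,\qquad\operatorname{dist}(v(p),\mathcal K)\le\epsilon/R .$$

*Proof.* Put
$$\epsilon'=\epsilon/5,\qquad M=\Gamma/\epsilon',\qquad\mu_b=D_b/M,\qquad\tau=M^2\epsilon',\qquad X=\mathcal Y.$$
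Since $H_b\ge1$, Theorem 1 shows that $f$ is $(\tau,M)$-stable and that $-G\le f\le-G+\epsilon'$. In particular, $f\ge-\mathrm{OPT}$ on $\mathcal Y$.

*The schedule.* Start from $y=0$, with the least $\sigma$ of the form $2^i\epsilon'/R^2$, $i\ge0$, such that $\sigma\ge\Gamma/R$. A *stage* runs three epochs, with $\Delta=8\sigma R^2$, $4\sigma R^2$ and $2\sigma R^2$. Halve $\sigma$ between stages, ending with the stage at $\sigma=\epsilon'/R^2$. Then keep this $\sigma$ and run further epochs, halving $\Delta$ each time, until the gap is guaranteed to be at most $\sigma^3R^2/(2(\tau+\sigma)^2)$.

There are $O(\log\kappa)$ epochs, and each has $Q\le2+9M^2R^2=O(\kappa^2)$. Theorem 2 gives the number of rounds, provided that every stage starts with gap at most $8\sigma R^2$.

*The starting gaps.* We show that every stage starts with $\Phi_\sigma(y)\le-\mathrm{OPT}+5\sigma R^2$. This suffices because $\Phi_\sigma\ge-\mathrm{OPT}$ on $\mathcal Y$.

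Let $p^0$ choose a cheapest atom in each block, and let $p^*$ be feasible. Since $\langle y^*,v(p^*)\rangle\le0$,
$$\mathrm{OPT}-G(0)\le\langle y^*,v(p^0)\rangle\le\langle y^*,v(p^0)-v(p^*)\rangle\le R\Gamma .$$
So the first stage starts with $\Phi_\sigma(0)\le-\mathrm{OPT}+2\sigma R^2$. A stage that starts correctly ends with gap at most $\sigma R^2$, and then
$$\Phi_\sigma(y)\le\Phi_\sigma(y^*)+\sigma R^2\le-\mathrm{OPT}+\tfrac52\sigma R^2.\tag{12}$$
As $\Phi_{\sigma/2}\le\Phi_\sigma$, the next stage also starts correctly.

*The output.* Now $\sigma R^2=\epsilon'$, and the final $y$ satisfies (12). This gives $G(y)\ge-f(y)\ge\mathrm{OPT}-\epsilon$ and $\|y\|\le3R$.

Let $y_\sigma$ minimize $\Phi$ over $\mathcal Y$, and let $g=\nabla\Phi(y_\sigma)$. Since $\mathcal Y$ is a cone, $-g\in\mathcal K$ and $\langle g,y_\sigma\rangle=0$. The final gap, convexity and strong convexity give
$$\langle g,y\rangle\le\epsilon'/2,\qquad\|\nabla\Phi(y)-g\|\le(\tau+\sigma)\|y-y_\sigma\|\le\sigma R .$$
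Since $v(p)=\sigma y-\nabla\Phi(y)$, it follows that
$$\operatorname{dist}(v(p),\mathcal K)\le\|v(p)+g\|\le4\sigma R\le\epsilon/R,\qquad-\langle y,v(p)\rangle\le\langle y,\nabla\Phi(y)\rangle\le\tfrac72\epsilon'.$$
Writing $\mathrm{Ent}$ for Shannon entropy, the Gibbs distributions satisfy
$$c(p)+\langle y,v(p)\rangle=-f(y)+\sum_b\mu_b\mathrm{Ent}(p_b)\le\mathrm{OPT}+\epsilon'.$$
Hence $c(p)\le\mathrm{OPT}+\epsilon$. In the other direction, $c(p)\ge G(y^*)-\langle y^*,v(p)\rangle\ge\mathrm{OPT}-R\operatorname{dist}(v(p),\mathcal K)\ge\mathrm{OPT}-\epsilon$. $\square$

**Corollary 1 (Convex MSA).** *Let $R$ bound the norm of an optimum of the dual of (1) used in [17], and let $0<\epsilon\le R$. With*
$$\tilde O\Big(\big(N^{2/3}L+N^{1/3}L^{4/3}\big)\big(R\log|\Sigma|/\epsilon\big)^{2/3}\Big)$$
*forward-backward rounds, one obtains an $\epsilon$-optimal dual point, and points $W_1\in Conv(\mathcal A)$ and $W_2\in Conv(\mathcal P)$ with $|\langle c,W_1\rangle-\mathrm{OPT}|\le\epsilon$ and $\|W_1-W_2\|\le\epsilon/R$.*

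*Proof.* The dual in [17] is $\min_{W\in\mathcal A}\langle c+Y,W\rangle-\max_{W\in\mathcal P}\langle Y,W\rangle$. Replacing $Y$ by its positive part does not decrease this value or increase $\|Y\|$. For $Y\ge0$ the value equals $G(Y)$. So $R$ is valid for the formulation of Section 3.

A path has at most $2L$ edges, and out-degrees are $O(|\Sigma|)$. Each sequence block therefore has $D_b=O(\sqrt L)$ and $H_b=O(L\log|\Sigma|)$. Since $|P(z)|\le3NL^2$, the consensus block has $D_b=O(\sqrt NL)$ and $H_b=O(L\log|\Sigma|)$. Thus $\Gamma=O((NL^{3/2}+\sqrt NL^2)\log|\Sigma|)$.

Apply Theorem 3. Let $W_1$ be the vector of edge marginals, and let $W_2$ be the coordinatewise minimum of $W_1$ and $\mathbb E\,\mathbf 1_{P(z)}$. Then $W_2\in Conv(\mathcal P)$ and $\|W_1-W_2\|=\operatorname{dist}(v(p),\mathcal K)$. $\square$

For a fixed alphabet and $L\le N^2$, the bound is at most $\tilde O(NL(R/\epsilon)^{2/3})$. Theorem 2 also applies at a fixed temperature, which covers the training of conditional random fields and logistic regression.

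**Corollary 2 (Maximum Likelihood).** *Let $f(x)=\frac1m\sum_{b=1}^m\log\sum_{a\in\Omega_b}\exp\langle x,\phi_b(a)-\phi_b(a_b)\rangle$, where $a_b\in\Omega_b$ and each $\phi_b(\Omega_b)$ has diameter at most $D$. For $0<\epsilon\le1$, an $\epsilon$-minimizer of $f$ over $\|x\|\le R$ can be found with $\tilde O(1+(D^2R^2/\epsilon)^{1/3})$ full gradients. Here $\tilde O$ hides only powers of $\log(2+DR/\epsilon)$.*

*Proof.* The function has the form (3) with $\mu_b=1/m$ and $D_b=D/m$, so it is $(D^2,D)$-stable. Let $X$ be the ball and $f^*=\min_Xf$. Then $f(0)-f^*\le DR$. Run the stages of Theorem 3 from some $\sigma\ge D/R$ down to $\sigma=\epsilon/(2R^2)$. Each stage ends with $\Phi_\sigma\le f^*+\frac32\sigma R^2$, which justifies the next stage and gives the final accuracy. Every epoch has $Q\le2+10D^2R^2/\epsilon$. $\square$

## 6 Lower Bound

We use the resisting-oracle method of [13], with a chain of differences of orthogonal vectors, as in [10]. The new feature is that the multiplicities of the atoms decay geometrically along the chain. The undiscovered atoms then cancel in the marginals at every temperature, while the optimal value grows linearly with the available entropy.

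**Theorem 4 (Lower Bound).** *Fix $R>0$, an integer $T\ge2$, and numbers $D_b>0$ and $H_b\ge6\log T$ for $b\in[m]$. Put*
$$\gamma=\frac R{12\,T^{3/2}}\sum_bD_b\min\{H_b,2T\}.$$
*Consider a deterministic algorithm that uses fewer than $T$ rounds, with arbitrary prices and temperatures. There are two feasible instances of (2) with these parameters, with equality constraints and $d=2T$, on which it receives identical answers. Their optimal values are $\gamma$ and $0$. If the algorithm outputs a dual point $y$, then $G(y)\le0$ on both.*

*Proof.* Let $e_1,\dots,e_T$ be orthonormal vectors, to be chosen below, and put $e_{T+1}=0$.

*The first instance.* For block $b$, let $\eta=\min\{1,H_b/(2T)\}$. Define integers
$$n_{T+1}=0,\qquad n_T=1,\qquad n_i=\lceil(1+\eta)n_{i+1}\rceil\quad(1\le i<T).$$
For each $i\in[T]$, the block has $n_i$ atoms of cost $0$ and vector
$$u_i=\frac{D_b}3\Big(e_i-\frac{n_{i+1}}{n_i}e_{i+1}\Big).$$
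It has one further atom, of vector $0$ and cost $\gamma_b=RD_b\eta/(6\sqrt T)$. These further atoms form a feasible point, of cost $\sum_b\gamma_b=\gamma$.

The diameter of the block is at most $2\sqrt2D_b/3\le D_b$. Since $n_i\le Te^{\eta T}$, the number of atoms is at most $1+T^2e^{\eta T}\le T^3e^{H_b/2}\le e^{H_b}$.

Let $y^*=RT^{-1/2}\sum_ie_i$. Since $1-n_{i+1}/n_i\ge\eta/2$, we have $\langle y^*,u_i\rangle\ge\gamma_b$ for all $i$. Hence $G(y^*)=\gamma=\mathrm{OPT}$, and $\|y^*\|=R$.

*The answers.* Suppose a query $y$ is orthogonal to $e_k,\dots,e_T$. In each block, all atoms with vectors $u_k,\dots,u_T$ have cost $0$ and inner product $0$ with $y$. They therefore have equal Gibbs weights at every temperature. Their vectors telescope:
$$\sum_{i\ge k}n_iu_i=\frac{D_b}3\,n_ke_k .$$
The other vectors involve only $e_1,\dots,e_k$. So the entire answer is determined by the query and $e_1,\dots,e_k$.

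After the $k$-th query, choose $e_k$ orthogonal to the first $k$ queries and to $e_1,\dots,e_{k-1}$, and answer accordingly. Later choices keep this answer correct. We may assume that there are exactly $T-1$ queries. At the end, choose $e_T$ orthogonal to all queries, to the output point, and to $e_1,\dots,e_{T-1}$. Dimension $2T$ leaves room for all these choices. The output $y$ has $\langle y,u_T\rangle=0$ in every block, so $G(y)\le0$.

*The second instance.* Replace $e_T$ by $0$. The same computation shows that the answers to the $T-1$ queries are unchanged. The bounds on diameters and atom counts still hold. Every block now has an atom of vector $0$ and cost $0$, and no cost is negative. So $\mathrm{OPT}=0$, the point $y=0$ is a dual optimum, and $G\le0$ everywhere. $\square$

**Corollary 3 (Optimality).** *Let $\kappa=R\Gamma/\epsilon$ and $T=\lfloor\kappa^{2/3}/150\rfloor$. Suppose that $T\ge2$ and $4\log\kappa\le H_b\le\kappa^{2/3}$ for all $b$. In dimension $2T$, every deterministic algorithm needs at least $T$ rounds in the worst case to find an $\epsilon$-optimal dual point, or to estimate $\mathrm{OPT}$ within $\epsilon$.*

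*Proof.* We have $H_b\ge6\log T$ and $\min\{H_b,2T\}\ge2TH_b/\kappa^{2/3}$. Theorem 4 therefore applies with $\gamma\ge\epsilon\kappa^{1/3}/(6\sqrt T)>2\epsilon$. $\square$

Some upper limit on the entropy is necessary. For one block, the condition $H\le\kappa^{2/3}$ reads $H\le(DR/\epsilon)^2$, and beyond it the subgradient bound $(DR/\epsilon)^2$ is smaller than $\kappa^{2/3}$.

The hard blocks are themselves small dynamic programs. A bundle of $n_i$ paths can be built from $O(1+\log n_i)$ edges, with the vector $u_i$ placed on a common first edge. Block $b$ is then the set of paths of an acyclic graph with $O(TH_b)$ edges, and its oracle is the forward-backward algorithm.
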